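# How Far Out of the Box? A Dichotomy for SAT Solving by Continuous Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous solvers for hybrid SAT attach a smooth energy to each constraint, minimize the sum locally, and round the result. We determine the constraint types for which this scheme can be made reliable, allowing arbitrary energies, penalty terms, auxiliary variables and dimension. For a finite constraint language, there is a formulation in which every second-order critical point of every satisfiable formula rounds to a solution if and only if the language has bounded width. One explicit formulation serves all such languages. It uses a constant number of reals per variable and per constraint, and a trust-region method solves it in polynomially many iterations. The converse needs no complexity assumption. For example, one satisfiable formula with eight XOR constraints has a trap under every formulation. For MaxSAT, no formulation can guarantee more at its second-order points than the integrality gap of the basic semidefinite program allows.

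## 1 Introduction

The satisfiability problem asks for an assignment that meets a given list of constraints. Its difficulty depends on the types of constraints used. Horn clauses and 2-clauses yield to local propagation, XOR constraints yield to Gaussian elimination, and most other types are NP-complete [22]. The languages solved by local propagation are said to have *bounded width* [2, 8].

Continuous optimization offers one method for all of these types. FourierSAT [13] minimizes a sum of Fourier expansions over a box. Zhang, Wu Fung, Kyrillidis, Osher and Vardi [24] remove the box and study when the resulting formulations are sound. Their experiments show that the choice of formulation strongly affects performance, and they suggest looking for further formulations. Soundness, however, concerns global minima. A local optimizer can generally be relied on only to approach a *second-order point*, where the gradient vanishes and the Hessian is positive semidefinite.

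Guarantees for such points are known in special cases. For Burer–Monteiro factorizations of semidefinite programs, general exactness results need a dimension that grows with the instance [5, 6, 19], while constant dimension gives approximations [17]. Exactness in constant dimension is known for orthogonal synchronization, which includes 2-XOR [15, 16]. For the multilinear objective, Karalias et al. [11] give sufficient conditions for convergence and show that symmetries confine gradient descent to invariant subspaces. Each of these results analyzes a given objective. They leave open what the best possible objective can do.

**Contribution.** We answer this question for every finite constraint language, over any finite domain.

1. Without bounded width, every formulation has a satisfiable formula with a second-order point that no rounding map turns into a solution. After an arbitrarily small change of the energies, this point is a strict local minimum.
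2. With bounded width, one explicit formulation has no such points, using twelve reals per Boolean variable. We know of no earlier guarantee of this kind in constant dimension, even for 2-SAT.
3. The classification is specific to second order. First-order points have exactly the power of the basic linear program, while spurious local minima can be removed for every language.

Several ingredients come from earlier work. The universal algebra, and the idea of ordering sets by their mass above a random threshold, are due to Barto and Kozik [2, 3]. Testing the Hessian along directions aligned with a hidden solution follows [16]. Blowing up a formula according to local distributions is familiar from work on linear programming [7, 10]. The new ingredients are a proof that this blow-up preserves Hessian positivity when the distributions come from a vector solution, and an energy built on an inequality for the heat operator.

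## 2 Notation and Preliminaries

### 2.1 Constraints and Bounded Width

**Definition 1 (Formulas).** A *language* $\Gamma$ is a finite set of nonempty relations on a finite set $D$. A *formula* $f$ has $n$ variables and a list of $m$ constraints $c=R_c(v_1,\dots,v_k)$ with $R_c\in\Gamma$. Repetitions are allowed. The largest fraction of constraints satisfied by an assignment is $\mathrm{opt}(f)$.

Different sign patterns of literals count as different relations. A *node* $u$ is a variable or a constraint. Its local domain is $D_v=D$ or $D_c=R_c$, respectively. We write $\pi_i$ for projection to coordinate $i$.

**Definition 2 (Bounded width).** $\Gamma$ has *bounded width* if, for some fixed $k$, the $k$-consistency algorithm refutes every unsatisfiable formula over $\Gamma$.

The Boolean languages of bounded width are those expressible in Horn, dual Horn or 2-CNF form, and those satisfied by a constant assignment [8, 22].

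### 2.2 The Basic Semidefinite Program

**Definition 3 (Vector solution).** A *vector solution* of a formula consists of a unit vector $w_0$, vectors $w_{v,a}$ for variables $v$ and $a\in D$, and a distribution $\mu_c$ on assignments to the variables of each constraint $c$. We require that:

- for each $v$, the vectors $w_{v,a}$ are pairwise orthogonal and sum to $w_0$;
- $\langle w_{u,a},w_{v,b}\rangle=\mu_c(u=a,\ v=b)$ whenever $u$ and $v$ occur in $c$.

Its *value* is the average over $c$ of $\mu_c(c\text{ is satisfied})$, and $\mathrm{sdp}(f)$ is the largest value. It is *rational* if all $\mu_c$ and all $|w_{v,a}|^2$ are rational.

## 3 Local Formulations of SAT

**Definition 4 (Local formulation).** A *local formulation* specifies, for each pair $(n,m)$, a dimension $d$ and $C^2$ functions $E_0$, $E_{\rm var}$ and $E_R$ for $R\in\Gamma$. The objective of a formula $f$ is
$$F_f(x)=E_0(x_0)+\sum_v E_{\rm var}(x_0,x_v)+\sum_{c}E_{R_c}(x_0,x_c,x_{v_1},\dots,x_{v_k}),$$
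where $x_0,x_v,x_c\in\mathbb R^d$. The formulation is *proper* if every $F_f$ attains its minimum. A proper formulation is *sound* if $\min F_f=0$ exactly when $f$ is satisfiable.

The blocks $x_0$ and $x_c$ hold auxiliary variables, and some coordinates may be unused. The square formulation of [24] with a positive penalty coefficient is local, proper and sound. So is FourierSAT, after substituting $x_v=\sin y_v$. Properness excludes a trivial device: multiplying a nonnegative objective by $\exp(-t)$, for a new variable $t$, removes all critical points except its zeros.

**Definition 5 (Rounding and traps).** A map $\rho:\mathbb R^d\to D$ turns a point $x$ into the assignment $v\mapsto\rho(x_v)$. A *rounding scheme* is a random map $\rho$ whose distribution depends only on $(n,m)$. A point *rounds to a solution* if the scheme gives a solution with probability at least $1/2$. A *trap* is a second-order point of $F_f$, with $f$ satisfiable, that no map $\rho$ turns into a solution.

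Our main result follows. All proofs are in the appendix.

**Theorem 6 (Dichotomy).** For every finite language $\Gamma$, the following are equivalent.

- **(a)** $\Gamma$ has bounded width.
- **(b)** Some proper local formulation has no trap.
- **(c)** In some sound local formulation, all second-order points of satisfiable formulas are global minima.
- **(d)** There are a proper local formulation with $d$ independent of $(n,m)$ and a rounding scheme such that all second-order points of satisfiable formulas round to solutions.

## 4 Traps: When Are They Unavoidable?

We start from a formula on which the semidefinite program is too optimistic. Its minimizer can then be transplanted into a formula with a better optimum, where it remains a second-order point.

**Theorem 7 (Lifting).** Let $g$ have a rational vector solution of value $\nu$. There is a formula $f$ over the same language, with $\mathrm{opt}(f)\ge\nu$, such that under every proper local formulation $F_f$ has a second-order point $\tilde x$ with the following properties.

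1. Every map $\rho$ turns $\tilde x$ into an assignment satisfying at most a fraction $\mathrm{opt}(g)$ of the constraints.
2. $F_f(\tilde x)=\min F_{g'}$, where $g'$ consists of disjoint copies of $g$ with repeated constraints.
3. An arbitrarily $C^2$-small change of the energies makes $\tilde x$ a local minimum with positive definite Hessian. Every formulation sufficiently $C^2$-close to the changed one also has such a local minimum with property 1.

The formula $f$ does not depend on the formulation.

**Example 8.** Let $g$ consist of $x_1\oplus x_2\oplus x_3=0$ and $x_1\oplus x_2\oplus x_3=1$. The uniform distribution on each parity class is pairwise independent, so $g$ has a vector solution of value 1. The resulting $f$ is
$$x_{1,i}\oplus x_{2,j}\oplus x_{3,k}=i\oplus j\oplus k\qquad(i,j,k\in\{0,1\}).$$
It is satisfiable, but every proper local formulation has a trap at which every rounding map satisfies only four of its eight constraints. Starting instead from all eight 3-clauses on three variables gives a satisfiable formula with 32 clauses and a trap of value $7/8$.

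The same phenomenon occurs in every language without bounded width.

**Proposition 9.** If $\Gamma$ does not have bounded width, some unsatisfiable formula over $\Gamma$ has a rational vector solution of value 1.

Such gaps are known, even for much stronger relaxations [23]. We include a short proof because we need rationality. Theorem 7 also applies to MaxSAT.

**Corollary 10.** For every formula $g$ and $\varepsilon>0$, the conclusion of Theorem 7 holds with $\mathrm{opt}(f)\ge\mathrm{sdp}(g)-\varepsilon$.

Raghavendra [21] showed that these gaps limit all polynomial-time algorithms under the Unique Games Conjecture. For guarantees at second-order points the limitation is unconditional. It also covers satisfiable XOR formulas, which are in P.

## 5 A Formulation Without Traps

### 5.1 The Heat Formulation

Let $k$ be the largest arity in $\Gamma$, and let $q$ be the largest of $|D|$ and the sizes $|R|$, $R\in\Gamma$. Put
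$$N=\max\{10^4,\ (n+m)k3^q\},\qquad \gamma=N^{-2},\qquad \eta=N^{-4},\qquad \alpha^*=2^{5N^2}.$$

For each node $u$ and $a\in D_u$ we keep a weight $p_u(a)>0$ and a vector $z_u(a)\in\mathbb R^5$. Their sums over $A\subseteq D_u$ are $p_u(A)$ and $z_u(A)$. A *test* $e=(u,\sigma)$ is a node together with a nonzero map $\sigma:D_u\to\{-1,0,1\}$. It determines
$$t_e=\sum_a\sigma(a)^2p_u(a),\qquad y_e=\sum_a\sigma(a)z_u(a),\qquad r_e=|y_e|^2/t_e.$$
There are at most $N$ tests, and at most $N$ triples $(c,i,A)$ with $i$ a position of $c$ and $A\subseteq D$.

**Definition 11 (Heat formulation).** For $\alpha\ge1$, let
$$F_\alpha=\alpha Q+W-7\sum_e\ln t_e,\qquad W=\sum_e\Big(r_e+\frac{t_e^\gamma}{r_e+\eta}\Big),$$
$$Q=\sum_u\big(p_u(D_u)-1\big)^2+\sum_{c,i,a}\Big[\big(p_c(\pi_i^{-1}a)-p_{v_i}(a)\big)^2+\big|z_c(\pi_i^{-1}a)-z_{v_i}(a)\big|^2\Big].$$
A point is *$\alpha$-certified* if $\alpha Q+\frac\gamma2W\le9N$.

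In the coordinates $(\ln p,z)$ this is an unconstrained local formulation with $d=6q$. Second-order points are the same in both coordinate systems.

The term $Q$ enforces consistency between neighboring nodes. The term $W$ keeps $|y_e|^2$ comparable to $t_e$. In a semidefinite program these two quantities would be equal. Allowing a polynomial factor between them is what permits constant dimension.

To see why the landscape is good, fix any solution. Add weight to its values at unit speed, and add one common Brownian motion to their vectors. This preserves agreement between neighbors, and each pair $(t_e,y_e)$ either stays still or moves as time and Brownian motion. In five dimensions this motion, combined with a rescaling, lowers the expected energy at every uncertified point.

**Proposition 12.** For every $\alpha\ge1$, $F_\alpha$ attains its minimum. If the formula is satisfiable, every second-order point of $F_\alpha$ is $\alpha$-certified.

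**Proposition 13.** If $\Gamma$ has bounded width, there is a rounding scheme under which every $\alpha^*$-certified point of every formula over $\Gamma$ rounds to a solution.

The scheme is explicit for Boolean languages. On larger domains it uses a table whose existence we prove by compactness.

### 5.2 An Optimizer

Although $\alpha^*$ is exponentially large, it can be reached by doubling. We use trust-region steps in an affine-scaling norm, in the manner of [18]. At $x=(p,z)$, put
$$\|\delta\|_x^2=\sum_{u,a}\Big(\frac{\delta p_u(a)^2}{p_u(a)^2}+\frac{|\delta z_u(a)|^2}{p_u(a)}\Big).$$
Start with each $p_u$ the uniform distribution, $z=0$ and $\alpha=1$. Then repeat the following.

1. Minimize the second-order Taylor model of $F_\alpha$, in the coordinates $(p,z)$, over $\|\delta\|_x\le\ell$. If the predicted decrease is at least $N^{-2}\ell^2$, take the step.
2. Otherwise, if $x$ is not $\alpha$-certified, report "unsatisfiable". If it is, return $x$ when $\alpha=\alpha^*$, and double $\alpha$ when $\alpha<\alpha^*$.

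**Theorem 14.** There is an absolute constant $c_0$ such that, with $\ell=N^{-c_0}$, the method stops after $N^{O(1)}$ iterations. On a satisfiable formula it returns an $\alpha^*$-certified point. Hence it decides satisfiability for every language of bounded width.

The count assumes exact arithmetic. We make no claim about practical speed.

## 6 Why Second Order?

Replacing second-order points by all critical points, or by local minima, changes the answer. Say that the *basic linear program decides* $\Gamma$ if a formula is satisfiable whenever there are distributions $p_u$ on $D_u$ with $p_c(\pi_i^{-1}a)=p_{v_i}(a)$ for all $c,i,a$. This holds for Horn clauses and fails for 2-XOR.

**Proposition 15.** There are a proper local formulation and a rounding scheme under which all critical points of satisfiable formulas round to solutions if and only if the basic linear program decides $\Gamma$.

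**Proposition 16.** Every finite language has a sound polynomial local formulation, with energies independent of $(n,m)$, in which all local minima of satisfiable formulas are global and round to solutions.

Thus the absence of spurious local minima says nothing about tractability, since even 3-SAT has such a formulation. Its traps are degenerate saddles. Hardness caused by degenerate saddles appears in other settings in [1, 9], and auxiliary variables are used to remove local minima of neural networks in [14].

## 7 Conclusion and Future Directions

Bounded width is the exact limit of what the choice of a local formulation can guarantee, and a constant number of reals per node reaches that limit. In particular, a worst-case guarantee for XOR constraints needs something beyond the second-order points of such a formulation, for instance algebraic preprocessing.

The negative results concern worst-case landscapes. They do not say that a random start usually fails, and they do not cover nonsmooth energies or adaptively changing weights. It remains open whether the dependence of the heat formulation on $N$ can be removed, and whether Euclidean gradient descent can replace the trust-region method.

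## A Proofs

Each proof begins with a short restatement. Spaces $L^2$ of finite sets carry the uniform probability measure.

### A.1 Proof of Theorem 7

*A rational vector solution of $g$ yields a formula $f$ that inherits a second-order point from $g$.*

**The formula.** Choose $M$ so that every $M|w_{v,a}|^2$ is an integer. For each $v$, fix a map $s_v:[M]\to D$ that takes the value $a$ exactly $M|w_{v,a}|^2$ times. The variables of $f$ are the pairs $(v,j)$ with $j\in[M]$.

For a constraint $c$ of $g$, draw $\tau\sim\mu_c$. Then, independently for each distinct variable $v$ of $c$, draw $j_v$ uniformly from $s_v^{-1}(\tau(v))$. Each $j_v$ is uniform on $[M]$. Replacing each $v$ by $(v,j_v)$ gives a random copy of $c$.

All probabilities are rational. So there is a $K$, common to all $c$, and lists $\Omega_c$ of $MK$ copies whose uniform distributions realize these laws. The constraints of $f$ are the members of these lists. The assignment $(v,j)\mapsto s_v(j)$ satisfies a fraction $\nu$ of them.

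**The point.** Let $g'$ consist of $M$ disjoint copies of $g$, with every constraint repeated $K$ times. It has the same $(n,m)$ as $f$, and hence the same energies. Using those energies and summing over the nodes of $g$, put
$$\Phi(x)=E_0(x_0)+M\sum_vE_{\rm var}(x_0,x_v)+MK\sum_cE_{R_c}(x_0,x_c,x_{v_1},\dots,x_{v_k}).$$
This is the restriction of $F_{g'}$ to points where all copies of a node agree.

Take a minimizer of $F_{g'}$. Give the $K$ repetitions of each constraint the best of their blocks, and then give all $M$ copies of $g$ the blocks of the best copy. The energy does not increase. Hence $\Phi$ has a minimizer $x$, and $\Phi(x)=\min F_{g'}$.

Define $\tilde x$ by keeping $x_0$ and giving every node of $f$ the block of the node it copies. Then $F_f(\tilde x)=\Phi(x)$, which is property 2. A map $\rho$ gives all copies of $v$ the same value. It therefore satisfies the same fraction of $f$ as some assignment does of $g$, which is property 1.

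**The gradient.** Let $\Omega_v=[M]$, and let $\Omega_0$ be a single point. A direction $\delta$ at $\tilde x$ is a family of functions $\delta_u:\Omega_u\to\mathbb R^d$, where $u$ is $0$ or a node of $g$. Let $\bar\delta$ be the family of their means. Since each $j_v$ is uniform,
$$\nabla F_f(\tilde x)\cdot\delta=\nabla\Phi(x)\cdot\bar\delta=0.$$

**The Hessian.** We construct linear isometries $J_u$ from the spaces $L^2(\Omega_u)$ into one Euclidean space $H$. Put $J_01=w_0$. For $\varphi\in L^2(\Omega_v)$, let $\bar\varphi(a)$ be its mean on $s_v^{-1}(a)$, or $0$ if that set is empty. Put
$$J_v\varphi=\sum_a\bar\varphi(a)w_{v,a}\ \oplus\ (\varphi-\bar\varphi\circ s_v),$$
with the second term in an orthogonal summand reserved for $v$. Then $J_v$ is an isometry and $J_v1=w_0$.

For distinct variables $u,v$ of $c$, conditional independence gives
$$\langle J_u\varphi,J_v\psi\rangle=\sum_{a,b}\bar\varphi(a)\bar\psi(b)\,\mu_c(u=a,v=b)=\mathbb E_{\Omega_c}[\varphi(j_u)\psi(j_v)].$$
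So $\varphi(j_v)\mapsto J_v\varphi$ defines an isometry on the subspace of $L^2(\Omega_c)$ spanned by these functions. Enlarging $H$, extend it to an isometry $J_c$ on all of $L^2(\Omega_c)$.

Apply $J_u$ to each of the $d$ coordinates of $\delta_u$, and expand the results in an orthonormal basis of $H$. The coefficients of the $l$-th basis vector form a direction $Y^l$ for $\Phi$.

The contribution of the copies of $c$ to $\nabla^2F_f(\tilde x)[\delta,\delta]$ is a linear combination of inner products in $L^2(\Omega_c)$ between coordinates of $\delta_0$, $\delta_c$ and the functions $\delta_v(j_v)$. Its coefficients are $MK$ times the second derivatives of $E_{R_c}$ at $x$. The map $J_c$ preserves these inner products. The same reasoning applies to $E_{\rm var}$ and $E_0$. Therefore
$$\nabla^2F_f(\tilde x)[\delta,\delta]=\sum_l\nabla^2\Phi(x)[Y^l,Y^l]\ge0.\tag{1}$$

**Property 3.** In $\Phi(x)$, each energy is evaluated at finitely many arguments. Add to it a small, smooth, nonnegative, compactly supported function that vanishes at those arguments with positive definite Hessian. Then $x$ is a local minimum of $\Phi$ with positive definite Hessian, and such minima persist under $C^2$-small changes.

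The gradient identity and the equality in (1) hold at the lift of any point. Since the $J_u$ are injective, the lift of each such minimum has zero gradient and positive definite Hessian. Property 1 holds for every lift. ∎

### A.2 Proof of Proposition 9

*Without bounded width, some unsatisfiable formula has a rational vector solution of value 1.*

For a finite set $\Omega$, a *polymorphism* is a map $h:D^\Omega\to D$ with the following property. Whenever $R\in\Gamma$ and $\psi_1,\dots,\psi_k:\Omega\to D$ satisfy $R$ pointwise, we have $(h(\psi_1),\dots,h(\psi_k))\in R$. For $\pi:\Omega\to\Omega'$, its *minor* is $h^\pi(\varphi)=h(\varphi\circ\pi)$.

**Fact A** ([3, Theorems 3.3 and 3.7] with [4, Theorem 1.3]). If $\Gamma$ does not have bounded width, there are a nontrivial finite abelian group $G$ and a map $h\mapsto\hat h$ from the polymorphisms of $\Gamma$ to those of the relations
$$\mathrm{Lin}_b=\{(x,y,z)\in G^3:x+y+z=b\},\qquad b\in G,$$
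that preserves index sets and commutes with taking minors.

Fix $b^*\ne0$. The variables of $g$ are the functions $\psi:\mathrm{Lin}_b\to D$ for $b\in\{0,b^*\}$. For every $\varphi:G\to D$ and $i\le3$, we identify $\varphi\circ\pi_i$ on $\mathrm{Lin}_0$ with $\varphi\circ\pi_i$ on $\mathrm{Lin}_{b^*}$. We impose $R(\psi_1,\dots,\psi_k)$ whenever these functions have the same domain and satisfy $R$ pointwise.

A solution of $g$ is a pair of polymorphisms $h_0,h_{b^*}$ with $h_0^{\pi_i}=h_{b^*}^{\pi_i}$ for all $i$. By Fact A, the element $\hat h_b(\pi_i)=\hat h_b^{\pi_i}(\mathrm{id}_G)$ would then not depend on $b$. But $\pi_1,\pi_2,\pi_3$ satisfy $\mathrm{Lin}_b$ pointwise on $\mathrm{Lin}_b$, so the three elements would sum to both $0$ and $b^*$. Hence $g$ is unsatisfiable.

On each $\mathrm{Lin}_b$ the three coordinates are uniform and pairwise independent. So the inner products between the real functions $\varphi\circ\pi_i$ do not depend on $b$. We may therefore embed $L^2(\mathrm{Lin}_0)$ and $L^2(\mathrm{Lin}_{b^*})$ isometrically in one space so that these functions are identified.

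Let $w_0=1$, and let $w_{\psi,a}$ be the indicator of $\{\psi=a\}$. Identified variables receive the same vectors. In particular, distinct functions on the same domain are never identified. Let $\mu_c$ be the law of $(\psi_1(\omega),\dots,\psi_k(\omega))$ for uniform $\omega$. This is a rational vector solution of value 1. ∎

### A.3 Proof of Corollary 10

*Theorem 7 applies with value arbitrarily close to $\mathrm{sdp}(g)$.*

Fix $a_0\in D$. Describe a vector solution by the distributions $\mu_c$ and the Gram matrix of $w_0$ and the $w_{v,a}$ with $a\ne a_0$. The conditions on these data are rational linear equations, nonnegativity and positive semidefiniteness. Independent uniform values give a solution with positive probabilities and a positive definite Gram matrix. Hence rational points are dense in the feasible set, and Theorem 7 applies. ∎

### A.4 Proof of Proposition 12

*$F_\alpha$ attains its minimum, and second-order points of satisfiable formulas are certified.*

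Write $\bar p_u=p_u(D_u)$, and let $N_u$ be the number of tests at $u$. Then
$$F_\alpha\ge\sum_u\big[(\bar p_u-1)^2-7N_u\ln\bar p_u\big]+7\sum_{e=(u,\sigma)}\ln(\bar p_u/t_e)+W.$$
Every summand is bounded below, since $t_e\le\bar p_u$. On a sublevel set, therefore, all $\bar p_u$ and $t_e$ stay in a compact subset of $(0,\infty)$ and all $r_e$ are bounded. So the minimum is attained. Using $\ln t_e\le\bar p_u-1$ and completing the square, we also get
$$F_\alpha\ge\tfrac12\alpha Q+W-25N^2.\tag{2}$$

Let $s$ be a solution, and let $s_u\in D_u$ be its value at node $u$. Put $\beta=\frac12+\frac\gamma4$, and let $\mathbf e_1,\dots,\mathbf e_5$ be the standard basis of $\mathbb R^5$. At a point $x=(p,z)$, define directions $b,\zeta_1,\dots,\zeta_5$ by
$$b:\ \ \delta p_u=\mathbf 1_{s_u}-p_u,\ \ \delta z_u=-\beta z_u;\qquad\qquad\zeta_l:\ \ \delta p_u=0,\ \ \delta z_u=\mathbf 1_{s_u}\mathbf e_l.$$
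Let
$$\mathcal LF=\nabla F\cdot b+\tfrac12\sum_l\nabla^2F[\zeta_l,\zeta_l].$$
For a test $e=(u,\sigma)$, put $\chi_e=\sigma(s_u)^2$, and let $T=\sum_e\chi_e/t_e$. We claim that at every point
$$\mathcal LF_\alpha\le8N-\alpha Q-\tfrac\gamma2W-T.\tag{3}$$
At a second-order point $\mathcal LF_\alpha\ge0$, so (3) proves the proposition.

**The term $Q$.** It is a sum of squares of affine residuals. Since $s$ is a solution, $\zeta_l$ changes no residual. Along $b$, the derivative of a weight residual is $-1$ times its value, and that of a vector residual is $-\beta$ times its value. Hence $\mathcal LQ\le-Q$.

**One test.** Drop the subscript $e$. Put $h=1/(r+\eta)$ and $\phi(t,y)=r+t^\gamma h-7\ln t$. By the chain rule,
$$\mathcal L\phi=\chi\,(\partial_t+\tfrac12\Delta_y)\phi-S\phi,\qquad S=t\partial_t+\beta\,y\cdot\nabla_y.$$
We have $Sr=\gamma r/2$. Since $rh\le1$, we also have $S(t^\gamma h)=\gamma t^\gamma h(1-rh/2)\ge\gamma t^\gamma h/2$. Thus
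$$-S\phi\le7-\tfrac\gamma2(r+t^\gamma h).$$

In five dimensions, for any smooth function $\psi$,
$$(\partial_t+\tfrac12\Delta_y)\big(t^a\psi(r)\big)=t^{a-1}\big(a\psi-r\psi'+5\psi'+2r\psi''\big).$$
For the term $r$ this equals $(5-r)/t\le5/t$. For the term $t^\gamma h$ it equals
$$t^{\gamma-1}(\gamma h+rh^2-5h^2+4rh^3)\le t^{\gamma-1}(2h-h^2)\le t^{\gamma-1}\le1+1/t.$$
The logarithm contributes $-7/t$. Altogether
$$\mathcal L\phi\le8-\tfrac\gamma2(r+t^\gamma h)-\chi/t.$$
Summing over at most $N$ tests gives (3). ∎

### A.5 Proof of Proposition 13

*With bounded width, $\alpha^*$-certified points round to solutions.*

We first state the result we need from [3]. Consider a finite simple graph without isolated vertices. Each vertex $u$ carries a nonempty set $P_u\subseteq D^k$, and each edge carries a relation $P_{uv}\subseteq P_u\times P_v$ that projects onto both factors. For $A\subseteq P_u$ and a walk $\omega$ from $u$, let $A+\omega$ be the image of $A$ under the successive relations. Let $-\omega$ be the reversed walk. The system is a *weak Prague instance* if, for all $u$, all $A\subseteq P_u$ and all closed walks $\omega,\omega'$ at $u$,
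$$A+\omega=A\ \Rightarrow\ A-\omega=A,\qquad\qquad A+\omega+\omega'=A\ \Rightarrow\ A+\omega=A.$$

**Fact B** ([3, Theorem 5.5 and Proposition 5.7], with Section 3.3 there for passing to $D^k$). Let $\Gamma$ have bounded width. Close each relation of a weak Prague instance under the polymorphisms of $\Gamma$, acting coordinatewise. The resulting instance has a solution.

Fix a totally ordered set $\Lambda$. A *ranking* on a finite set $X$ is a pair $(P,\lambda)$, where $\emptyset\ne P\subseteq X$ and $\lambda:2^P\to\Lambda$ is injective and increasing under inclusion. Its *image* under $\pi:X\to Y$ is the ranking with set $\pi(P)$ and map $A\mapsto\lambda(P\cap\pi^{-1}A)$.

**Lemma 17.** If $\Gamma$ has bounded width, there is a map $\mathrm{dec}$ from rankings on $D$ to $D$ with the following property. For every ranking on a relation $R\in\Gamma$, applying $\mathrm{dec}$ to its images under the coordinate projections gives a tuple of $R$.

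*Proof.* Regard the rankings on $D$ as variables and the requirements as constraints. By compactness it suffices to satisfy finitely many constraints.

Form a graph whose vertices are these constraints, their variables, and the pairs $(c,i)$. Give $(c,i)$ the ranking $v_i$. Join $c$ to $(c,i)$ by the graph of $\pi_i$, and join $(c,i)$ to $v_i$ by the identity. Pad all values to length $k$ by repeating the last entry. Every edge is now the graph of a surjection $\pi:P_u\to P_v$ with $\lambda_v(A)=\lambda_u(\pi^{-1}A)$.

A step from $v$ to $u$ preserves $\lambda$ and is undone by the reverse step. A step from $u$ to $v$ sends $B$ to $\pi B$, and
$$\lambda_v(\pi B)=\lambda_u(\pi^{-1}\pi B)\ge\lambda_u(B).$$
Equality holds only if $\pi^{-1}\pi B=B$, that is, only if the reverse step undoes it.

Suppose a closed walk returns $A$ to itself. Then $\lambda$ is constant along it, so every step can be undone. This gives the first weak Prague condition, and injectivity of $\lambda_u$ gives the second.

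Now apply Fact B. Equality and the relations $\{(\tau,\tau_i):\tau\in R\}$ are closed under polymorphisms, also after padding. So the solution it provides satisfies our constraints. ∎

For Boolean languages $\mathrm{dec}$ is explicit. Use $\min P$ for Horn, $\max P$ for dual Horn, and a constant in the trivial cases. For 2-CNF, choose the $a\in P$ with the largest $\lambda(\{a\})$. Identifying a literal with the set of tuples that satisfy it, a violated clause $l\vee l'$ would give
$$\lambda(l)<\lambda(\neg l)\le\lambda(l')<\lambda(\neg l')\le\lambda(l),$$
which is impossible.

**The scheme.** Let $\kappa=N^{-20}$. Choose $j$ uniformly from $\{1,\dots,4N\}$ and, independently, $\xi$ uniformly from $[0,1)^6$. Put $\theta=\kappa^j$. For each node and each $A\subseteq P_u$, define
$$P_u=\{a:p_u(a)\ge\theta\},\qquad X_u(A)=\Big(\frac{p_u(A)}\theta,\ \frac{N^3z_u(A)}{\sqrt\theta}\Big),\qquad\lambda_u(A)=\lfloor X_u(A)+\xi\rfloor.$$
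Order $\Lambda=\mathbb Z^6$ lexicographically. Round $v$ to $\mathrm{dec}(P_v,\lambda_v)$ if this pair is a ranking, and arbitrarily otherwise. This uses only $x_v$, $N$, $j$ and $\xi$.

**Estimates.** Since $N\ge10^4$, we have $\kappa\theta\ge\exp(-N^2)$. At an $\alpha^*$-certified point, every residual in $Q$ has size at most $\sqrt{9N/\alpha^*}\le\exp(-N^2)\le\kappa\theta$.

Also $W\le18N^3$. If $t_e\ge\theta$, then $t_e^\gamma\ge1/3$, so $r_e+\eta\ge1/(54N^3)\ge2N^{-4}$. Therefore
$$|y_e|^2\le N^4t_e\ \text{ for all }e,\qquad\qquad|y_e|^2\ge N^{-4}t_e\ \text{ if }t_e\ge\theta.\tag{4}$$

**Every $(P_u,\lambda_u)$ is a ranking.** The total weight at $u$ is at least $1/2$, so $P_u\ne\emptyset$. Adding an element to $A$ raises the first coordinate of $X_u(A)$ by at least 1, so $\lambda_u$ is increasing. For $A\ne A'$, apply (4) to $\sigma=\mathbf 1_A-\mathbf 1_{A'}$. The vector parts of $X_u(A)$ and $X_u(A')$ are at distance at least $N$. Some coordinate thus differs by at least 1, so $\lambda_u$ is injective.

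**The rankings agree.** There are at most $N$ weights, and the $4N$ possible intervals $[\kappa\theta,\theta)$ are disjoint. With probability at least $3/4$, no weight lies in the chosen interval. Assume this, and let $v=v_i$ be the $i$-th variable of $c$.

If $\tau\in P_c$, then $p_v(\tau_i)\ge\theta-\kappa\theta\ge\kappa\theta$, so $\tau_i\in P_v$. If $a\in P_v$, then some $\tau\in\pi_i^{-1}a$ has weight at least $(\theta-\kappa\theta)/N\ge\kappa\theta$, so $\tau\in P_c$. Hence $\pi_i(P_c)=P_v$.

Let $A\subseteq P_v$ and $B=P_c\cap\pi_i^{-1}A$. A tuple outside $P_c$ has weight below $\kappa\theta$, and by (4) its vector has length at most $N^{-8}\sqrt\theta$. The sums defining $X_c(B)$ and $X_v(A)$ differ by at most $N$ such tuples and at most $N$ residuals. So they differ by at most $2N^{-4}$ in each coordinate. It follows that $\lambda_c(B)\ne\lambda_v(A)$ with probability at most $12N^{-4}$ over $\xi$.

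There are at most $N$ triples $(c,i,A)$. With probability at least $3/4-12N^{-3}>1/2$, the ranking of every $v_i$ is therefore the image of the ranking of $c$ under $\pi_i$. Lemma 17 then gives a solution. ∎

### A.6 Proof of Theorem 6

*Conditions (a)–(d) are equivalent.*

Propositions 12 and 13 give (a)⇒(d), and (d)⇒(b) is immediate.

If (a) fails, apply Theorem 7 to the formula of Proposition 9. Then $f$ is satisfiable, and $\tilde x$ is a trap by property 1. In a sound formulation, $F_f(\tilde x)=\min F_{g'}\ne0=\min F_f$. So (b) and (c) both fail.

The remaining implication (a)⇒(c) uses the standard rank-deficiency argument [6, 20]. Give each node vectors $w_u(a)\in\mathbb R^{N+1}$ for $a\in D_u$, and let
$$F=\sum_u\Big[(|w_u(D_u)|^2-1)^2+\sum_{a\ne b}\langle w_u(a),w_u(b)\rangle^2\Big]+\sum_{c,i,a}|w_c(\pi_i^{-1}a)-w_{v_i}(a)|^2.$$
This function is coercive, and a solution gives a zero of it.

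Conversely, at a zero let $P_u=\{a:w_u(a)\ne0\}$ and $\lambda_u(A)=(|w_u(A)|^2,w_u(A))$, ordered lexicographically. By orthogonality these are rankings, and they agree under the projections. Lemma 17 gives a solution, so the formulation is sound.

Let $Y$ have the vectors as rows. Then $F=\Psi(YY^\top)$ with $\Psi$ convex. Since $Y$ has at most $N$ rows, there is a unit vector $\zeta$ with $Y\zeta=0$. At a second-order point we have $\nabla\Psi\,Y=0$, and the directions $y\zeta^\top$, for all $y$, show that $\nabla\Psi\succeq0$. These are the optimality conditions for $\Psi$ on the semidefinite cone, so the point is a global minimum. ∎

### A.7 Proof of Theorem 14

*The method takes polynomially many iterations and never rejects a satisfiable formula.*

**Bounds along the run.** Initially $F_1\le N+N^5+7N\ln N$. There are at most $5N^2$ doublings. Each occurs at a certified point, so it raises the objective by $\alpha Q\le9N$. We show below, by induction, that steps lower the objective. Hence $F_\alpha\le2N^5$ throughout, and (2) gives
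$$\tfrac12\alpha Q+W\le3N^5.\tag{5}$$

Let $x$ satisfy (5), and let $\|\delta\|_x=1$. Then $|\delta t_e|\le t_e$, and $|\delta y_e|\le\sqrt{t_e}$ by Cauchy–Schwarz. Along $x+\tau\delta$ we therefore have
$$t_e(\tau)=t_e(1+a\tau),\qquad r_e(\tau)=\frac{|y+\tau y'|^2}{1+a\tau},$$
where $|a|\le1$, $|y'|\le1$ and $|y|^2=r_e$.

By (5), $r_e$ and $t_e$ are polynomially bounded in $N$. The $j$-th derivative of $1/(r+\eta)$ has size at most $j!\,N^{4(j+1)}$. So for $|\tau|\le1/2$, the second and third derivatives of $(F_\alpha-\alpha Q)(x+\tau\delta)$ have size at most $L=N^{c_0-2}$, for an absolute constant $c_0$. Take $c_0\ge8$, so that $L\ge12N^5$.

Put $\varepsilon=N^{-2}$, so that $\ell=\varepsilon/L$. Since $Q$ is quadratic, the Taylor model errs by at most $L\ell^3/6=\varepsilon\ell^2/6$. Each step thus keeps the weights positive and lowers $F_\alpha$ by at least $\varepsilon\ell^2/2$. The total decrease is at most $2N^5+25N^2$, so there are $N^{O(1)}$ steps.

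**Correctness.** Suppose the formula is satisfiable and no step is taken at $x$. Then
$$\nabla F_\alpha\cdot\delta+\tfrac12\nabla^2F_\alpha[\delta,\delta]\ge-\varepsilon\ell^2\qquad\text{whenever }\|\delta\|_x\le\ell.\tag{6}$$
Use the notation of A.4. Adding (6) for $\delta$ and $-\delta$ of norm $\ell$ shows that $\nabla^2F_\alpha[\delta,\delta]\ge-2\varepsilon\|\delta\|_x^2$ for all $\delta$. Moreover $\|\zeta_l\|_x^2=\sum_u1/p_u(s_u)\le T$. Hence
$$\tfrac12\sum_l\nabla^2F_\alpha[\zeta_l,\zeta_l]\ge-5\varepsilon T.$$

Let $B=1+\|b\|_x$. By the triangle inequality and (5),
$$B\le1+T+\sqrt N+\sqrt W\le T+N^3.$$
Also $\nabla^2F_\alpha[b,b]\le2\alpha Q+L\|b\|_x^2\le LB^2$. Taking $\delta=\ell b/B$ in (6) gives
$$\nabla F_\alpha\cdot b\ge-B\ell(\varepsilon+L/2)\ge-\varepsilon B.$$

Therefore $\mathcal LF_\alpha\ge-6\varepsilon T-N\ge-T-N$. With (3), this gives $\alpha Q+\frac\gamma2W\le9N$, so $x$ is certified. The method thus never rejects a satisfiable formula. With bounded width, Proposition 13 shows that it returns a point only on satisfiable formulas. ∎

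### A.8 Proof of Proposition 15

*Critical points have exactly the power of the basic linear program.*

Suppose an unsatisfiable $g$ has a feasible linear program. Then it has a rational feasible solution $p$. Repeat the construction of A.1, with $p_v(a)$ in place of $|w_{v,a}|^2$ and with $\tau\sim p_c$, drawing one index for each position of $c$. The gradient computation uses only that each index is uniform. We obtain a satisfiable formula with a critical point that no map $\rho$ turns into a solution.

Conversely, suppose the linear program decides $\Gamma$. Use real weights $p$, and take as objective the weight terms of $Q$ plus $\sum_{u,a}\min(p_u(a),0)^4$. It is $C^2$, convex and coercive. For a satisfiable formula, its critical points are exactly the feasible solutions.

For the rounding we follow [12]. Take all distributions on $D$ as variables, and impose $R$ on the marginals of each distribution on $R$. Every finite part of this formula has a feasible linear program, so it is satisfiable. Compactness gives the required map $\rho$. ∎

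### A.9 Proof of Proposition 16

*Spurious local minima can be removed for every language.*

For $y_u\in\mathbb R^{D_u}$, write $p_u(a)=y_u(a)^2$. Define the nonnegative quartic form
$$H(y,t)=\sum_u\Big[(p_u(D_u)-t^2)^2+\sum_{a\ne b}p_u(a)p_u(b)\Big]+\sum_{c,i,a}\big(p_c(\pi_i^{-1}a)-p_{v_i}(a)\big)^2.$$
It vanishes exactly when $(y,t)=0$ or $p$ is $t^2$ times the indicator of a solution.

Take two copies $(y,t)$ and $(y',t')$, with $x_0=(t,t')$. Put $A=t^4$ and $B=t'^4$, and let
$$F=(1+AB)\big[H(y,t)+H(y',t')+(A+B-1)^2\big].$$
This formulation is local, coercive and sound. At a zero of $F$, reading $y_v$ if it is nonzero and $y'_v$ otherwise gives a solution. It remains to exclude local minima with $F>0$ when the formula is satisfiable.

Suppose $A,B>0$. Rescaling the two copies changes $A$ and $B$ freely, with $H(y,t)=Ah$ and $H(y',t')=Bh'$ for constants $h,h'$. Along the line on which $A+B$ is constant, the bracket is affine and positive, while $\ln(1+AB)$ is strictly concave. So $\ln F$ is strictly concave there, and the point is not a local minimum.

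By symmetry, we may now suppose $B=0$. Rescaling $y'$ shows that $y'=0$ at a local minimum. Move the second copy to $B^{1/4}(y^*,1)$, where $y^*$ is the indicator of a solution. The derivative of $F$ with respect to $B$ at $0$ is $AF+2(A-1)$.

If $A=0$, this derivative is $-2$. If $A>0$, stationarity under rescaling the first copy gives $h=2(1-A)$. Then $F=1-A^2$, so $A<1$, and the derivative equals $(1-A)(A^2+A-2)<0$. In both cases the point is not a local minimum. ∎
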